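# Custom Propagators of Optimal Size and Speed for Symmetric Constraints over Fixed Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint solvers spend much of their time establishing Generalised Arc Consistency (GAC). Gent, Jefferson, Linton, Miguel and Nightingale showed how to precompute this work and store it as a stateless propagator. For a constraint on $n$ interchangeable variables with fixed domain size $d$, their propagators have $O(n^{2^d})$ nodes and run in $O(n^2)$ time.

We reduce the size to $O(n^{d-1})$ bits and the time to $O(n)$. Both bounds are optimal in the worst case, and both still hold with a bounded number of additional variables that are not interchangeable. For $d\ge3$ we attain them on the unmodified virtual machine of Gent et al., using $O(n^{d-1}/\log n)$ integers. For $d=2$ we attain them on a word RAM, and obtain size $O(n^{1+\varepsilon})$ on the virtual machine. In contrast, the original algorithm can require $\Omega(n^{2^d-d-2})$ nodes under every branching heuristic.

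For arbitrary constraints with fixed $d$, we give linear-time propagators of size $(2^d-1)^n/n^{(1-o(1))\log_2 n}$ on a word RAM with $\Theta(n)$-bit words. This is superpolynomially below the worst-case size of the original propagator trees.

## 1. Introduction

In Constraint Programming, a problem is described by variables with finite domains and by constraints on the values they may take together. A solver alternates between branching and propagation, which removes values that cannot appear in a solution. The strongest such reasoning on a single constraint is Generalised Arc Consistency (GAC). Propagators are called throughout search, and a model may use one relation on thousands of scopes. It can therefore be worthwhile to compile a relation into a dedicated propagator before search begins.

Gent et al. [1, 2] compile a constraint into a *propagator tree*, a decision tree that tests and prunes domain values. For $n$ variables of domain size $d$, the tree runs in $O(nd)$ time and has $O(2^{nd})$ nodes. Size is the obstacle to this approach, and they address it by merging symmetric subtrees.

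This paper asks how small a fast precomputed propagator can be. Domain sizes are fixed throughout, and the constants in our bounds depend on them.

### Interchangeable Variables

Suppose a constraint has $n$ interchangeable variables of domain size $d$, and $n'$ other variables of domain size $d'$. Theorems 3 and 4 of [2] give a symmetry-reduced tree with $O(2^{d'n'}n^{2^d})$ nodes that runs in $O((n+n')^2)$ time. The exponent $2^d$ arises because the tree records how many variables have each possible subdomain.

After the definitions in Section 2, Section 3 shows that this information never needs to be used all at once. Whether a value is supported is determined by a signed sum, each term of which depends on only $d-1$ numbers. This gives a propagator of $O(2^{d'n'}n^{d-1})$ bits that runs in $O(n+n')$ time on a word RAM (Theorem 1).

The virtual machine (VM) of [2] has no arithmetic and no data registers. Section 4 shows that it can nevertheless run our propagator, by storing numbers in the order of the interchangeable variables. The program has $O(2^{d'n'}(n^{d-1}/\log n+n^{1+\varepsilon}))$ integers and runs in $O((n'+1)(n+n'))$ time (Theorem 2). The table compares worst-case bounds for bounded $n'$ and $d\ge3$.

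| Method | Size | Time per call |
|---|---|---|
| Symmetry-reduced tree [2] | $O(n^{2^d})$ nodes | $O(n^2)$ |
| Decision diagram over partial counts, using [3] | $O(n^d)$ nodes | $O(n^d)$ |
| Table of profiles (Section 3.1) | $O(n^{2^d-2})$ bits | $O(n)$ |
| Bitmap of count vectors (Section 3.1) | $O(n^{d-1})$ bits | $O(n^{d-1})$ |
| **Theorem 1 (word RAM)** | $O(n^{d-1})$ bits | $O(n)$ |
| **Theorem 2 (VM)** | $O(n^{d-1}/\log n)$ integers | $O(n)$ |

For the three-valued example in [2], the size bound falls from $O(n^8)$ to $O(n^2/\log n)$ on the same machine.

### Arbitrary Constraints and Lower Bounds

Section 5 drops the assumption of symmetry. On a word RAM with $\Theta(n)$-bit words, it saves a factor of $n^{(1-o(1))\log n}$ over the full table of subdomain lists while keeping linear time (Theorem 3).

Section 6 proves that the last two rows of the table are optimal. It also shows that no choice of heuristic lets the tree algorithms of [2] match those rows or Theorem 3.

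## 2. Theoretical Background

We write $[d]=\{1,\dots,d\}$. Logarithms are to base 2 unless written $\ln$.

**Definition 1.** A *literal* is a pair $\langle x,a\rangle$ of a variable and a value. A *subdomain list* $S$ gives each variable $x$ a non-empty subset $S(x)$ of its initial domain. A literal is *supported* in $S$ if it belongs to a satisfying assignment contained in $S$. A *GAC propagator* deletes from any given $S$ exactly the unsupported literals. It is *stateless* if it keeps nothing between calls.

**Definition 2** ([2, Definition 13])**.** A constraint is *partially symmetric* with parameters $\langle n,d,n',d'\rangle$ if it has variables $x_1,\dots,x_n$ with domain $[d]$ and variables $y_1,\dots,y_{n'}$ with domain $[d']$, and is invariant under all permutations of the $x_i$.

We assume $n,d,d'\ge2$, and put $N=n+n'$, $q=2^d-1$ and $q'=2^{d'}-1$. Since $q'<2^{d'}$,

$$(n'+1)^2\,(q')^{n'}=O(2^{d'n'}).\tag{1}$$

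As in [2], testing or deleting a literal takes constant time. We use two machines.

The *word RAM* performs arithmetic, bitwise operations and memory accesses in constant time. Its word length is proportional to the logarithm of the size bound concerned, so that a word can hold an address. Size is measured in bits.

The *VM* of [2] maintains a program counter and a permutation of the literals, initially the identity. All literals are accessed through this permutation. There are five instructions:

- **Branch** tests a literal and jumps if it is absent.
- **Prune** deletes a fixed list of literals.
- **Perm** composes the current permutation with a fixed permutation, which is written out in full.
- **Jump** moves to a fixed position.
- **Return** stops.

The size of a VM program is its number of integers, including operands. The time for an instruction is proportional to its length. In particular, a Perm costs $\Theta(N)$ in both size and time.

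## 3. Propagation by Counting

We begin with two simple methods, one fast and the other small, and then develop a method that is both.

### 3.1. Two Naïve Methods

The *count vector* $u$ of an assignment to the $x_i$ records the number $u_a$ of variables taking each value $a$. There are $\binom{n+d-1}{d-1}=\Theta(n^{d-1})$ count vectors. For $A\subseteq[d]$, write $u(A)=\sum_{a\in A}u_a$.

Let $P(S)$ be the set of count vectors of assignments contained in $S$, and let

$$w(A)=|\{i:S(x_i)\subseteq A\}|.$$

**Lemma 1.** A count vector $u$ belongs to $P(S)$ if and only if $u(A)\ge w(A)$ for every $A\subseteq[d]$.

*Proof.* Necessity is clear. For sufficiency, create $u_a$ slots for each value $a$, and join each variable to the slots of the values in its domain. A set of variables whose domains have union $A$ has at most $w(A)$ members and exactly $u(A)$ neighbours. Hall's marriage theorem therefore matches the $n$ variables to the $n$ slots. ∎

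When $n'=0$, the constraint is just a set $R$ of allowed count vectors. We can store $R$ as a bitmap and search it for supports using Lemma 1. This takes $O(n^{d-1})$ bits and $O(n^{d-1})$ time.

Alternatively, let the *profile* of $S$ record, for each non-empty $B\subseteq[d]$, how many $x_i$ have domain $B$. The deletions from a variable depend only on its domain and the profile. Tabulating them gives $O(n)$ time, but there are $\Theta(n^{2^d-2})$ profiles.

### 3.2. Counting along Chains

A *chain* is a possibly empty family of non-empty proper subsets of $[d]$ that is totally ordered by inclusion. It has at most $d-1$ members. The next lemma says that inclusion–exclusion over the inequalities of Lemma 1 needs only chains. It is a variant of the known cone decompositions of polymatroid polytopes [4], and we give a direct proof.

**Lemma 2.** For every set $R$ of count vectors,

$$|R\cap P(S)|=\sum_{\text{chains }C}(-1)^{|C|}\,\bigl|\{u\in R: u(A)<w(A)\text{ for all }A\in C\}\bigr|.\tag{2}$$

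*Proof.* Fix $u\in R$. Put $g(A)=w(A)-u(A)$ and $V=\{A:g(A)>0\}$. Neither $\emptyset$ nor $[d]$ belongs to $V$. The contribution of $u$ to the right side is the sum of $(-1)^{|C|}$ over chains $C\subseteq V$.

If $u\in P(S)$, then $V$ is empty and the contribution is 1. Otherwise $V$ is non-empty by Lemma 1, and we must show that the contribution is 0.

Considering each variable separately shows that $w(A)+w(B)\le w(A\cap B)+w(A\cup B)$. The same inequality holds for $g$. Let $A^*$ maximise $g$, so $A^*\in V$. For every $A\in V$,

$$g(A\cap A^*)\ge g(A)+g(A^*)-g(A\cup A^*)\ge g(A)>0,$$

and hence $A\cap A^*\in V$.

For $B\in V$, let $f(B)$ be the sum of $(-1)^{|C|}$ over chains $C\subseteq V$ with largest member $B$. Put $f(\emptyset)=1$. In the following sums, $B$ ranges over $V\cup\{\emptyset\}$. For every $A\in V$,

$$\sum_{B\subseteq A}f(B)=0,\tag{3}$$

because adding or removing $A$ pairs up the chains counted, with opposite signs.

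Suppose $A\in V$ and $A\not\subseteq A^*$. Subtracting (3) for $A\cap A^*$ from (3) for $A$ gives

$$\sum_{B\subseteq A,\ B\not\subseteq A^*}f(B)=0.$$

Induction on $|A|$ now gives $f(A)=0$ for every such $A$. The contribution of $u$ is therefore $\sum_{B\subseteq A^*}f(B)$, which is 0 by (3). ∎

**Example 1.** For $d=2$ there are three chains. Equation (2) starts with $|R|$, subtracts the vectors with too few 1s, and subtracts those with too few 2s. No vector is subtracted twice.

### 3.3. Generating Smaller Tables

We describe the evaluation of (2) in a form that both machines can execute. Fix $0<\varepsilon<1$, and set

$$\mu=2\lfloor(\varepsilon\log n)/14\rfloor,\qquad M=2^\mu.$$

Thus $M^7\le n^\varepsilon$ and $\mu=\Theta(\log n)$. A *digit* is an integer in $\{0,\dots,M-1\}$. A number of $O(\log n)$ bits occupies $O(1)$ digits.

In the rest of this section and in Section 4, we assume that $n$ exceeds a constant depending on $d$ and $\varepsilon$. For smaller $n$ there are $O((q')^{n'})$ subdomain lists. A table or decision tree giving the deletions for each of them then satisfies Theorems 1 and 2, by (1).

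**Definition 3.** A *digit program* has a constant number of registers, each holding a digit. It executes a fixed sequence of steps. Each step writes one of the following to a register.

- *Compute:* a fixed function of at most three registers.
- *Count:* $w(A)\bmod p$, for a fixed set $A$ and a fixed modulus $p\le M$.
- *Lookup:* $T[i]$, where $T$ is a fixed array of digits and $i$ is held in base $M$ in a fixed list of registers.

The *volume* of the program is the sum, over its Lookup steps, of the lengths of their arrays.

The schoolbook methods add, subtract, compare and multiply $O(\log n)$-bit numbers in $O(1)$ Compute steps. They also allow division by a precomputed number $c$, since

$$\lfloor x/c\rfloor=\bigl\lfloor x\lceil M^j/c\rceil/M^j\bigr\rfloor\quad\text{whenever }M^j>xc.$$

A digit program can obtain $w(A)$ itself in $O(1)$ steps. It counts modulo a constant number of distinct primes in $[\sqrt M,M]$ whose product exceeds $n$, and applies the Chinese Remainder Theorem.

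The next lemma is a multidimensional form of the standard two-level rank directory [5, 6].

**Lemma 3.** Fix $k\ge1$ and let $E\subseteq\{0,\dots,n\}^k$. There is a digit program with $O(1)$ steps and volume $O(n^k/\log n)$ that, given $t\in\{0,\dots,n+1\}^k$, counts the points of $E$ in $\prod_j[0,t_j)$.

*Proof.* Put $\ell=\lfloor\mu^{1/k}\rfloor$ and $L=\ell\mu$. Cut each interval $[0,t_j)$ at $L\lfloor t_j/L\rfloor$ and at $\ell\lfloor t_j/\ell\rfloor$. Call the resulting three pieces, which may be empty, *long*, *middle* and *short*. This splits the query into $3^k$ boxes. We use a separate array for each of the $3^k$ patterns.

*Some side is long.* That side is determined by $\lfloor t_j/L\rfloor$, so there are $O(n^k/L)$ possible boxes. Store the count for each in $O(1)$ digits. The volume is $O(n^k/\mu)$.

*No side is long, but some side is middle.* That side is determined by $\lfloor t_j/\ell\rfloor$, because $\ell$ divides $L$. There are therefore $O(n^k/\ell)$ possible boxes. Each count is at most $L^k$ and needs $O(\log\mu)$ bits. Packing the counts into digits gives volume $O(n^k\log\mu/(\ell\mu))=O(n^k/\mu)$. A Compute step extracts the required field.

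*Every side is short.* The box lies in one of $O(n^k/\ell^k)=O(n^k/\mu)$ aligned cubes of side $\ell$. The bitmap of $E$ in a cube has $\ell^k\le\mu$ bits, so store it as one digit. The offsets $t_j\bmod\ell$ together fit in another digit. The count is a function of these two digits.

All array indices can be calculated in $O(1)$ steps. Adding the $3^k$ counts gives the answer. ∎

### 3.4. Correctness and Complexity

**Lemma 4.** Fix a partially symmetric constraint and a subdomain list $Y$ for its $y$ variables. There is a digit program with $O(n'+1)$ steps and volume $O((n'+1)n^{d-1}/\log n)$ that does the following on every $S$ extending $Y$.

1. It decides, one at a time, whether each literal of $Y$ is supported.
2. It then computes bits $\sigma(B,a)$, for $a\in B\subseteq[d]$, such that a literal $\langle x_i,a\rangle$ of $S$ is supported exactly when $\sigma(S(x_i),a)=1$.

The number of registers does not depend on $n$ or $n'$.

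*Proof.* First consider (2) for a fixed set $R$. Extend each chain $C$ to a maximal chain $A_1\subset\dots\subset A_{d-1}$. The map $u\mapsto(u(A_1),\dots,u(A_{d-1}))$ is injective on count vectors. Let $E$ be the image of $R$. Set $t_j=w(A_j)$ if $A_j\in C$, and $t_j=n+1$ otherwise. Lemma 3 then computes the term for $C$.

There are $O(1)$ chains. We can therefore decide whether $R$ meets $P(S)$ with $O(1)$ steps and volume $O(n^{d-1}/\log n)$.

For a literal $l$ of $Y$, let $R_l$ contain the count vectors that satisfy the constraint together with some assignment in $Y$ containing $l$. Then $l$ is supported exactly when $R_l$ meets $P(S)$. Perform these tests in turn, reusing the registers.

Next let $R_Y$ contain the count vectors that satisfy the constraint together with some assignment in $Y$. Restricting one variable with domain $B$ to a value $a\in B$ changes $w$ to

$$w_{B,a}(A)=w(A)-\mathbf 1[B\subseteq A]+\mathbf 1[a\in A].$$

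Evaluate the right side of (2) with $R_Y$ and $w_{B,a}$, and set $\sigma(B,a)=1$ exactly when it is non-zero. This is correct whenever some variable has domain $B$. If none does, the arguments still lie in $\{0,\dots,n+1\}$ and the resulting bit is irrelevant. ∎

**Theorem 1.** Fix $d,d'\ge2$. Every partially symmetric constraint with parameters $\langle n,d,n',d'\rangle$ has a stateless GAC propagator of $O(2^{d'n'}n^{d-1})$ bits that runs in $O(n+n')$ time on a word RAM with $\Theta(n'+\log n)$-bit words.

*Proof.* Take $\varepsilon=1/2$. For each of the $(q')^{n'}$ lists $Y$, store the program of Lemma 4 with its digits packed into words. The function in each Compute step is stored as a table of $M^3\mu=O(n)$ bits. Including pointers, one program takes $O((n'+1)^2n^{d-1})$ bits. The size bound follows from (1).

The propagator reads the domains once to find $Y$ and the profile, which determines $w$. Every step of the digit program then takes constant time. Unsupported literals of $Y$ are deleted as they are found. A final pass over the $x_i$ deletes the values indicated by $\sigma$. ∎

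## 4. Executing the Propagator on the Virtual Machine

A VM program can *remember* a quantity with $m$ possible values by having $m$ copies of its code. Remembering whole counts while scanning the variables, or partial sums during a lookup, would exceed our size bound. We instead keep the registers in the current permutation. Encoding data in the order of other data is a technique from implicit data structures [7]. Here the difficulties are that almost all the domains may be equal, and that linear time permits only a constant number of Perm instructions.

### 4.1. Registers

Fix a value $a$. Regard the $x$ variables, as seen through the current permutation, as a string of $n$ bits. A bit is 1 when the domain at that position contains $a$. A Branch reads one bit, and a Perm can rearrange the string in any fixed way. Rearranging variables does not change $w$. We will not prune any $x_i$ until the registers are no longer needed.

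**Definition 4.** A *format* is a pair $(\alpha,\beta)$ of non-negative integers that is minimal, in the coordinatewise order, subject to $\binom{\alpha+\beta}{\beta}\ge M$.

Put $\nu=\mu/2$.

**Lemma 5.** Every format has $\alpha,\beta\ge1$, $\alpha+\beta\le M$ and $\max(\alpha,\beta)\ge\nu$. At most $\mu$ formats have $\alpha\ge\beta$, and at most $\mu$ have $\alpha<\beta$. Both $(M-1,1)$ and $(1,M-1)$ are formats.

*Proof.* Both coordinates are positive because $M>1$. For positive coordinates, $\binom{\alpha+\beta}{\beta}\ge\alpha+\beta$. If $\alpha+\beta>M$, the larger coordinate could therefore be decreased, contradicting minimality. The inequality $2^{\alpha+\beta}\ge M$ gives $\max(\alpha,\beta)\ge\nu$.

Since $\binom{2\mu}{\mu}\ge M$, minimality gives $\min(\alpha,\beta)\le\mu$. Distinct formats differ in both coordinates, which gives the two counts. The last claim follows from the definition. ∎

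For each format, choose $M$ distinct words with $\alpha$ zeros and $\beta$ ones as *codewords* for the digits. We require that the codeword of each digit $j<\nu$ begins with $0^j1$ if $\alpha\ge\beta$, and with $1^j0$ otherwise. Lemma 5 makes this possible.

Divide the formats into at most four *classes*, each of size at most $\nu$, so that formats in the same class agree on whether $\alpha\ge\beta$. A digit known to be below $\nu$ can then be read by a list of $\nu$ tests that depends only on the class.

To hold $K$ registers, reserve the first $K$ blocks of $M$ positions. Each block begins with a codeword, and all blocks use the same format. Thus the starting position of a register does not depend on the format.

### 4.2. Creating the Registers

**Lemma 6.** Fix $K$. For sufficiently large $n$, there is VM code of size $O(M^7N)$ and running time $O(N)$ with the following property. Given a string with at least $K$ zeros and at least $K$ ones, it chooses and remembers a format, and initialises $K$ registers to zero.

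*Proof.* Call a word with $\alpha$ zeros and $\beta$ ones *good* if

$$\alpha+\beta\le M\quad\text{and}\quad M\le\binom{\alpha+\beta}{\beta}\le M^2.$$

There are at most $M^4$ good words.

Every non-constant string of length at least $M$ has a good substring. To see this, start with two adjacent unequal bits, and extend by one bit at a time until the binomial coefficient reaches $M$. This happens by length $M$, and the last extension multiplies the coefficient by at most $M$.

*Collecting words.* Maintain a sorted *pool* $0^{Z_0}1^{Z_1}$ at the front of the string, initially empty, and remember $(Z_0,Z_1)$. In each of at most $2K$ rounds, move a good word from the remainder of the string into the pool. The pool has length at most $2KM$, so there are $O(M^2)$ possible pools. The remainder always has length at least $KM$.

A round starts by scanning the remainder for the good substring that ends first, taking the shortest in case of a tie. A string-matching automaton [8] does this with one test per position. Its states are the $O(M^5)$ prefixes of good words. Remembering the pool, the position and the state takes $O(M^7n)$ code. If the scan finds nothing, we stop collecting.

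Suppose the word found starts at offset $p>0$ in the remainder. Let $jM^e$ be the leading term of $p$ in base $M$. Rotate the remainder left by $jM^e$ and scan again. The prefix ending with the chosen word is now a suffix of the old such prefix. The scan therefore finds the same occurrence, at offset $p-jM^e$.

After $O(1)$ scans the offset is zero. One Perm, determined by the pool and the word, then sorts the word into the pool. For each pool we need $O(M)$ rotations and at most $M^4$ sorting permutations. Sharing these instructions among the scan positions gives $O(M^6)$ Perms in the code, of which $O(1)$ are executed.

*Choosing a format.* Suppose all $2K$ rounds succeed. List the numbers of zeros and ones in the collected words as $(\alpha_j,\beta_j)$, ordered so that $\alpha_1\le\dots\le\alpha_{2K}$. Put

$$\alpha^*=\alpha_K,\qquad \beta^*=\min_{j\le K}\beta_j.$$

The last $K$ words supply at least $K\alpha^*$ zeros, and the first $K$ supply at least $K\beta^*$ ones. The pair $(\alpha^*,\beta^*)$ dominates the pair at which the minimum is attained, and hence dominates a format. So the pool contains enough bits for $K$ codewords of some format. Such a format can be chosen from $(Z_0,Z_1)$ alone.

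Suppose instead that a scan finds no good word. Then the remainder is constant, so one more test reveals the entire string. One symbol occurs at least $KM$ times, and by assumption the other occurs at least $K$ times. We can use $(M-1,1)$ or $(1,M-1)$.

In either case, one of $O(M^2)$ final Perms puts the codewords in place. ∎

### 4.3. Executing a Digit Program

**Lemma 7.** Suppose the registers have been created, including a constant number of spare registers, and the format is remembered. Each step of a digit program can be executed in $O(N)$ time, ending with the format remembered. The code has size $O(M^7N)$, plus $O(|T|)$ for a Lookup in an array $T$.

*Proof.* Any $m$ distinct words of equal length can be distinguished by a decision tree with $m$ leaves and $m-1$ tests: always test a position on which the remaining candidates differ. No position is tested twice on a path, so reading registers in this way takes $O(n)$ time.

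To write a remembered digit, read the old digit and use one Perm to rearrange its codeword into the new one. Over all formats this needs $O(\mu M^2)$ Perms, of which one is executed.

A Compute step reads its arguments using $O(\mu M^3)$ code and then writes the result. A Count step scans the domains while remembering a residue, using $O(\mu Mn)$ code, and then writes the result.

For a Lookup, a separate copy of $T$ for every format would be too large by a factor of $\mu$. We avoid this by forgetting the format just before the end of the index is read. Using spare registers, first compute

$$i_1=\lfloor i/\nu\rfloor,\qquad i_0=i\bmod\nu.$$

In another spare register, write the number of the format within its class. This number is below $\nu$. Now proceed in three stages.

1. Read $i_1$ with a decision tree specific to the format. There are at most $4\nu$ formats, and each tree has $\lceil|T|/\nu\rceil$ leaves. The total size is $O(|T|+\nu)$.
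2. Jump to code that depends only on $i_1$ and the class, and read $i_0$. There are at most $4\lceil|T|/\nu\rceil$ such pieces of code, each of size $O(\nu)$. The total size is again $O(|T|+\nu)$.
3. Jump to code that depends only on the digit $T[\nu i_1+i_0]$ and the class. Read the stored format number, which recovers the format, and write the digit. Apart from the shared writing code, this has size $O(M\nu)$.

Each kind of step executes $O(1)$ Perms and $O(n)$ other instructions. ∎

### 4.4. Bounds on Size and Time

**Theorem 2.** Fix $d,d'\ge2$ and $0<\varepsilon<1$. Every partially symmetric constraint with parameters $\langle n,d,n',d'\rangle$ has a stateless GAC propagator for the VM of size

$$O\!\left(2^{d'n'}\left(\frac{n^{d-1}}{\log n}+n^{1+\varepsilon}\right)\right)$$

that runs in $O((n'+1)(n+n'))$ time. Its Perm instructions only permute the interchangeable variables. In particular, for $d\ge3$ and bounded $n'$, the size is $O(n^{d-1}/\log n)$ and the time is $O(n)$.

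*Proof.* Begin with a decision tree that determines the subdomain list $Y$ of the $y$ variables. It has $(q')^{n'}$ leaves and depth at most $d'n'$. We give the code for one leaf. Let $K$ be the number of registers required by Lemmas 4 and 7.

Scan the $x_i$ and remember their profile, with every count capped at $dK$. This takes $O(n)$ code and time. The capped profile determines whether some value is present in at least $K$ domains and absent from at least $K$ domains.

*If there is such a value,* use it to create the registers by Lemma 6. Execute the program of Lemma 4 by Lemma 7, pruning unsupported literals of $Y$ as they are found. These deletions do not affect the registers. Read and remember the constantly many bits $\sigma(B,a)$. Finally, visit each position, read its domain $B$, and prune the values $a$ with $\sigma(B,a)=0$. Every $x_i$ is visited exactly once, whatever the current permutation.

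*If there is no such value,* let $B_0$ be the set of values absent from fewer than $K$ domains. Every other value is present in fewer than $K$ domains. Fewer than $dK$ variables therefore have a domain different from $B_0$, and the capped profile determines the exact profile. There are $O(1)$ such profiles. For each, precompute the deletions from $Y$ and the bits $\sigma$, and prune as above.

Both cases establish GAC in $O((n'+1)N)$ time. Since $M^7N\le(n'+1)n^{1+\varepsilon}$, the code for one $Y$ has size

$$O\!\left((n'+1)^2\left(\frac{n^{d-1}}{\log n}+n^{1+\varepsilon}\right)\right).$$

Multiplying by $(q')^{n'}$ and applying (1) completes the proof. ∎

## 5. Constraints without Symmetry

Now consider an arbitrary constraint on $n$ variables with domain $[d]$. The naïve method of [2] stores an answer for each of the $q^n$ subdomain lists. It performs one lookup, although linear time allows $n$ lookups. We use the others to assemble answers that have not been stored. The construction is a form of asymmetric covering code [9, 10].

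**Theorem 3.** Fix $d\ge2$. Every constraint on $n$ variables of domain size $d$ has a stateless GAC propagator of at most

$$\frac{(2^d-1)^n}{n^{(1-o(1))\log n}}$$

bits that runs in $O(n)$ time on a word RAM with $\Theta(n)$-bit words.

*Proof.* First take a block of $m$ variables, with $m$ large. We construct a family $U$ of at most $q^m(q\ln m+1)/m$ subdomain lists such that the assignments in any list are the union of those in at most two members of $U$.

For a list $Q$, let $X(Q)$ be the set of variables whose domain is exactly $\{1,2\}$. Mark each subset of the block independently with probability $p=(q\ln m)/m$. Put $Q$ in $U$ if $X(Q)$ is marked, or if none of the sets $X(Q)\setminus\{x\}$ with $x\in X(Q)$ is marked.

If $Q\notin U$, some $X(Q)\setminus\{x\}$ is marked. Splitting the domain of $x$ into $\{1\}$ and $\{2\}$ then gives the required two members of $U$.

A given $Q$ belongs to $U$ with probability at most $p+(1-p)^{|X(Q)|}$. Averaging over all $Q$, the expected density of $U$ is at most

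$$p+(1-p/q)^m\le\frac{q\ln m+1}{m}.$$

Some marking therefore gives a family of the required size.

Divide the $n$ variables as evenly as possible into $s=\lfloor\log n\rfloor$ blocks, and construct families $U_1,\dots,U_s$. For each list in $U_1\times\dots\times U_s$, store its supported literals as a vector of $nd$ bits. This table has size

$$nd\,q^n\left(\frac{O(\log^2n)}{n}\right)^s=\frac{q^n}{n^{(1-o(1))\log n}}.$$

For each block and each list on that block, also store the address offsets of its one or two covering members. This adds $O(nsq^{\lceil n/s\rceil})$ bits, which is negligible.

Given $S$, look up the offsets for every block. Extending partial sums one block at a time produces all of the at most $2^s\le n$ resulting addresses in $O(n)$ time. The lists at these addresses together contain exactly the assignments in $S$. The bitwise OR of their entries is therefore the set of supported literals. Each entry occupies $O(1)$ words, so computing this set and deleting its complement takes $O(n)$ time. ∎

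## 6. Lower Bounds

### 6.1. Bounds for All Propagators

The following is the usual counting argument of Shannon [11].

**Theorem 4.** Fix $d,d'\ge2$ and $n'$. In the worst case over partially symmetric constraints, a GAC propagator requires $\Omega(n^{d-1})$ bits on the word RAM, $\Omega(n^{d-1}/\log n)$ integers on the VM, and $\Omega(n)$ time on either machine.

*Proof.* Consider constraints that ignore the $y$ variables. There are $2^{\Theta(n^{d-1})}$ of them, one for each set of count vectors. They need distinct propagators, because a propagator applied to a complete assignment decides whether it is allowed. This proves the first bound.

In a VM program of at most $s$ integers, each integer is an opcode, a terminator, a position, or the name of a variable, value or literal. There are thus $2^{O(s\log(s+n))}$ such programs, which gives the second bound.

For the time bound, the constraint that every $x_i$ equals 1 requires $n(d-1)$ deletions from the initial domains. ∎

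For bounded $n'$, Theorem 1 is therefore optimal for every $d\ge2$, and Theorem 2 is optimal for every $d\ge3$.

### 6.2. Bounds for Propagator Trees

The algorithms GenTree and GenTreeSym of [2] generate standard and symmetry-reduced trees respectively. The latter uses a group of *variable-stable* symmetries, which map literals of a common variable to literals of a common variable.

We need one property of these algorithms. Each node $v$ is generated from a list $SD_v$ of values that may still be present, and prunes the literals unsupported in $SD_v$. If an execution on $S$ reaches $v$ without any earlier pruning, then

$$S\subseteq SD_v^{\,g},\tag{4}$$

where $g$ is the current permutation, which is the identity for a standard tree. Indeed, (4) holds at the root, and a branch removes only a literal found to be absent. A jump leads to a node whose list, after its own pruning, is a symmetric image of the current one.

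**Theorem 5.** Fix $d\ge2$, let $n$ be a multiple of $q=2^d-1$, and put $h=2^{d-1}n/q$. Consider the constraint that some value is taken by more than $h$ of the $n$ variables. Under every branching heuristic:

1. GenTree produces at least $q^n/n^{O(1)}$ nodes.
2. GenTreeSym, with any group of variable-stable symmetries, produces $\Omega(n^{2^d-d-2})$ nodes.

*Proof.* Call $S$ *critical* if every value occurs in exactly $h$ domains. A critical list contains no satisfying assignment, so its execution reaches a first node $v$ with a non-empty pruning set.

If some value occurred in at least $h+2$ domains of $SD_v^{\,g}$, every literal would be supported. Thus each value occurs at most $h+1$ times. By (4), $S$ is obtained from $SD_v^{\,g}$ by removing at most $d$ literals.

*Part 1.* Each node accounts for at most $(nd+1)^d$ critical lists. The uniform profile, in which every non-empty domain occurs $n/q$ times, is critical. It has the largest multinomial coefficient among at most $(n+1)^q$ profiles. There are therefore at least $q^n/(n+1)^q$ critical lists, and the bound follows.

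*Part 2.* We first identify the symmetries. Since $dh\ge n$, a partial assignment using each value at most $h$ times extends to a forbidden assignment. The minimal partial assignments that force the constraint to hold are therefore those giving one value to exactly $h+1$ variables.

Variable-stable symmetries preserve these minimal assignments. They consequently preserve whether two literals of distinct variables have the same value. Every such symmetry is thus a permutation of the variables combined with a single permutation of $[d]$. It follows that each node accounts for only $O(1)$ critical profiles.

The critical profiles are the non-negative integer solutions of $d+1$ linear equations in $q$ unknowns. The homogeneous system does not depend on $n$, and has at least $q-d-1$ linearly independent integer solutions. Add integer combinations of these to the uniform profile, with coefficients bounded by a sufficiently small constant times $n$. All entries remain non-negative. This gives $\Omega(n^{q-d-1})=\Omega(n^{2^d-d-2})$ critical profiles. ∎

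For example, when $d=4$ a symmetry-reduced tree can require $\Omega(n^{10})$ nodes, whereas Theorem 2 always gives $O(n^3/\log n)$ integers.

## 7. Related Work

### Generated and Generic Propagators

The closest work is that of Gent et al. [1, 2], from which we take the problem, the VM and the definition of partial symmetry. Generic propagators such as MDDC [3] and Compact-Table [12] work on a representation of the allowed tuples during search. They benefit from incremental state, but the worst-case cost of a call grows with that representation.

Bulatov and Marx [13] and Cohen et al. [14] use the fact that a fixed domain admits only polynomially many count vectors to obtain tractability results. We know of no earlier propagator that runs in linear time for every set of count vectors while using space proportional to its bitmap.

### Range Counting

Derksen and Fink [4] decompose polymatroid polytopes into cones indexed by chains, building on the Brianchon–Gram theorem. Lemma 2 is an identity of this kind, proved by a standard Möbius-function argument. Lemma 3 follows Jacobson's rank directories [5]; Farzan, Gagie and Navarro [6] develop compact range counting on grids. Our contribution in Section 3 is to combine these tools into an optimal GAC propagator.

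Ho, Bruck and Agrawal [9] use covering codes to trade storage against lookups for sums over data cubes. Cooper, Ellis and Kahng [10] study asymmetric covering codes. Theorem 3 applies these ideas, with the familiar method of choosing a random cover and adding what it misses, to logarithmically many blocks of variables. Recent data structures for the related partial match problem [15] emphasise a different regime, with small space and query time sublinear in the number of tuples.

### Small Programs

Sharing code to save a logarithmic factor goes back to Shannon [11] and Lupanov, and counting modulo small primes is a standard device for symmetric functions. Munro [7] encodes auxiliary information in the order of stored elements. Section 4 adapts that idea to a machine that must write out every permutation it might use, and to inputs that may contain very few unequal elements.

## 8. Conclusion

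For fixed domain sizes and a bounded number of asymmetric variables, a partially symmetric constraint can be propagated in linear time using $O(n^{d-1})$ bits. Up to a constant factor, this is the space needed in the worst case just to describe the constraint. For $d\ge3$, the virtual machine of Gent et al. achieves both bounds without any new instructions, although their tree-generation algorithm cannot achieve the size bound.

These results are asymptotic. The constants grow quickly with $d$, and we have not evaluated the propagators experimentally. It remains open whether the factor $n^\varepsilon$ can be removed for Boolean variables on the VM, and whether arbitrary constraints have linear-time propagators of size $O(c^n)$ for some $c<2^d-1$.
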